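\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\calp}{{\cal P}}
\newcommand{\calb}{{\cal B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EO}{{\rm EO}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\Large\bf Side-Constrained Polymatroid Optimization\\ by Additions and Comparisons\\
-- A Fully Combinatorial Algorithm with Nearly Cubic Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm is {\it fully combinatorial} if, apart from evaluating the input function, it only adds, subtracts and compares. We give a deterministic algorithm of this kind, the {\it merging} algorithm, that maximizes a linear function over a polymatroid on $n$ elements when $k$ of the variables carry lower and upper bounds. It uses $O(n+k^2\log n)$ evaluations and $O(n\log n+k^3\log^2 n)$ other operations, and it returns the priority groups of an optimal policy for the associated multiclass queue. Lu and Yao treated one-sided bounds with an effort of $O(n^3LP(n))$, where $LP(n)$ is the cost of solving a linear program of size $n$. One run of the merging algorithm also minimizes a submodular function, with $O(n^2\log n)$ evaluations and $O(n^3\log^2 n)$ other operations. The best previous fully combinatorial algorithm needs $O(n^5)$ evaluations and $O(n^6)$ other operations.
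\end{abstract}

\section{Introduction}
\label{sec:intro}

The greedy algorithm of Edmonds \cite{edmonds} maximizes a linear function over a polymatroid by sorting the costs and taking $n$ differences of function values. It also solves a scheduling problem: under conservation laws, the achievable performance vectors of a multiclass queue form the base of a polymatroid, whose vertices are the priority rules (Shanthikumar and Yao \cite{sy}).

Guarantees on the throughput or the delay of individual classes add side constraints to this linear program (LP). Lu and Yao \cite{ly} proposed a grouping algorithm for the constraints $x_i\ge d_i$, with an effort of $O(n^3LP(n))$, where $LP(n)$ is the cost of an LP with at most $n$ variables and $n$ constraints. From it they derived a bound of $O(n^4LP(n))$ for submodular function minimization (SFM). The property they stress is that of being {\it fully combinatorial}, that is, of needing no arithmetic beyond addition, subtraction and comparison.

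In this paper we solve both problems by a deterministic, fully combinatorial algorithm with nearly cubic effort. Write $\EO$ for the cost of one function evaluation. When $k$ of the $n$ classes have side constraints, which may be two-sided, the LP is solved with an effort of
$$O\big((n+k^2\log n)\,\EO+n\log n+k^3\log^2 n\big).$$
For $k=0$ this is the cost of the greedy algorithm. The SFM problem is solved with an effort of
$$O(n^2\log n\cdot\EO+n^3\log^2 n).$$

Even testing the side constraints for feasibility is an SFM problem, so the SFM literature is the benchmark for both results. The first strongly polynomial algorithm, due to Gr\"otschel, Lov\'asz and Schrijver \cite{gls}, used the ellipsoid method. Combinatorial algorithms were found by Schrijver \cite{schrijver} and by Iwata, Fleischer and Fujishige \cite{iff}, and Orlin \cite{orlin} reached $O(n^5\EO+n^6)$. Cutting planes then gave $n^3\EO+n^4$ up to logarithmic factors; see Lee, Sidford and Wong \cite{lsw}, and also \cite{dvz,jlsz}. Jiang \cite{jiang} showed that $O(n^2\log n)$ evaluations suffice if exponential time is allowed. Recently Ene and Nguyen \cite{en} attained this number of evaluations with $n^3\log^{O(1)}n$ further operations by a randomized algorithm, and with $n^{\omega+1}\log^{O(1)}n$ by a deterministic one, $\omega$ being the matrix multiplication exponent. They assume exact real arithmetic.

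Fully combinatorial algorithms have lagged well behind. Schrijver \cite{schrijver} asked whether a polynomial one exists, and Iwata \cite{iwata1,iwata2} answered in the affirmative. Iwata and Orlin \cite{io} obtained $O((n^7\EO+n^8)\log n)$. The current record, $O(n^5\EO+n^6)$, is due to Kamiyama \cite{kamiyama}. We improve both of its terms by a factor of $n^3$, up to logarithms. This matches the bound of \cite{en} with no randomization, multiplication or division.

Several of our ingredients are borrowed. The groups and their lead variables are those of \cite{ly}. The log-determinant potential and the removal of cuts with small leverage come from Vaidya \cite{vaidya}, and the quadratic regularizer from \cite{lsw}. Rounding along a thin integer direction to lower the dimension is used in \cite{gls,jiang}, and carrying a single potential through all such reductions is the plan of \cite{jiang,en}. A deterministic cutting-plane method with quadratic work per iteration appears in \cite{quad}. Emulating integer multiplication by additions follows \cite{iwata1}.

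What we add is a way to run the whole computation on integers of $O(\log n)$ bits, whatever the function values are. We query the dual function only at points well away from all its breakpoints. A cut obtained at such a point is so deep that it remains valid when the subgradient is truncated to $O(\log n)$ bits. Its depth also keeps our matrices well conditioned.

The paper proceeds as follows. In \S\ref{sec:prelim} we collect background material. In \S\ref{sec:side} we show that the optimal solution and its groups can be read off from a vector of small integer prices. The merging algorithm, which finds these prices, is stated and analyzed in \S\ref{sec:alg}. It is applied to SFM in \S\ref{sec:sfm}.

We use ``fully combinatorial'' in its established formal sense, which concerns the operations performed; the analysis is geometric. The constants are very large, and no claim of practical efficiency is made.

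\section{Preliminaries}
\label{sec:prelim}

\subsection{LP over a Base Polytope}

Let $E=\{1,\dots,n\}$ with $n\ge2$, and write $x(A)=\sum_{i\in A}x_i$. Let $f:2^E\to\R$ satisfy $f(\emptyset)=0$ and be {\it submodular}: $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. Its base polytope is
$$\calb(f)=\{x\in\R^E:\ x(A)\le f(A),\ A\subseteq E;\ x(E)=f(E)\}.$$
If $f$ is also nondecreasing, it defines the polymatroid $\calp(f)=\{x\ge0:\ x(A)\le f(A),\ A\subseteq E\}$. To optimize over $\calp(f)$, add a slack element with zero cost, and give the value $f(E)$ to every set that contains it. The extended function is submodular, and its base polytope projects onto $\calp(f)$. Hence it suffices to treat $\calb(f)$.

For a permutation $\pi$ of $E$, define $x^\pi$ by
$$x^\pi_{\pi_j}=f(\{\pi_1,\dots,\pi_j\})-f(\{\pi_1,\dots,\pi_{j-1}\}).$$
The {\it level sets} of $p\in\R^E$ are the sets $\{i:p_i\ge\alpha\}$, $\alpha\in\R$.

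\begin{thm}
\label{thm:greedy}
{\rm (\cite{edmonds,fujishige}) If $p_{\pi_1}\ge\cdots\ge p_{\pi_n}$, then $x^\pi$ maximizes $p\cdot x$ over $\calb(f)$. A point $x\in\calb(f)$ is a maximizer if and only if $x(A)=f(A)$ for every level set $A$ of $p$. In particular, the maximizer is unique when the $p_i$ are distinct.}
\end{thm}

The maximum value $\hat f(p)$ is the Lov\'asz extension of $f$. It is convex, and $x^\pi$ is a subgradient at $p$.

\subsection{Cellular Functions}

\begin{defn}
{\rm For $p\in\R^k$, put $p_0=0$, and consider the hyperplanes $p_i-p_j=\kappa$, where $0\le j<i\le k$ and $\kappa$ is an integer. A {\it cell} is a convex set that has no two points strictly on opposite sides of any of these hyperplanes. A convex function $\Phi:\R^k\to\R$ is {\it cellular} if it is affine on every cell.}
\end{defn}

These are the piecewise linear extensions of the finite-valued $L^\natural$-convex functions of \cite{murota}, but we need only the definition. A permutation that sorts a relative interior point of a cell sorts all its points, so $\hat f$ is cellular.

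\begin{lem}
\label{lem:cell}
{\rm Let $\Phi$ be cellular. (i) Substituting $p_i=p_j+\kappa$, with $\kappa$ an integer, gives a cellular function of the remaining variables. (ii) If $p$ minimizes $\Phi$, then so does $\lfloor p\rfloor$.}
\end{lem}

\pf (i) Every difference of the old variables becomes a difference of the remaining ones plus an integer. Hence cells lift to cells.

(ii) For small $\eta>0$, the points $\lfloor p\rfloor+\theta(p-\lfloor p\rfloor)$, $0\le\theta\le1+\eta$, form a cell. On it $\Phi$ is affine in $\theta$ and minimal at $\theta=1$, hence constant.
\epf

\subsection{Fully Combinatorial Arithmetic}
\label{sec:arith}

An {\it operation} is an addition, a subtraction or a comparison. Its operands are either auxiliary integers or {\it data}, meaning integer combinations of input numbers and function values. Presenting a set to the evaluation oracle is counted as part of the evaluation.

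We use two elementary facts. First, the binary school methods compute a product, an integer quotient or an integer square root of $b$-bit integers in $O(b)$ operations. Second, if $0\le\alpha\le\beta$ and $\beta>0$, then each successive binary digit of $\alpha/\beta$ costs $O(1)$ operations: double the remainder, compare it with $\beta$, and subtract $\beta$ if possible. The second fact applies to data as well as to integers.

\section{Side Constraints: Prices and Groups}
\label{sec:side}

Let $F\subseteq E$ with $|F|=k$. The problem is
\begin{equation}
\label{lp}
\max\{c\cdot x:\ x\in\calb(f);\ d_i\le x_i\le u_i,\ i\in F\}.
\end{equation}
One-sided constraints are included, since $f(E)-f(E-\{i\})\le x_i\le f(\{i\})$ holds throughout $\calb(f)$.

\begin{lem}
\label{lem:feas}
{\rm (\cite{ft,fujishige}) Problem (\ref{lp}) is feasible if and only if $d\le u$ and
$$f(A)-d(A)\ge0,\qquad u(A)+f(E-A)-f(E)\ge0,\qquad A\subseteq F.$$
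In that case its feasible region is again the base polytope of a submodular function.}
\end{lem}

Assume feasibility, and label the classes so that $c_1\ge\cdots\ge c_n$. Apply Theorem \ref{thm:greedy} to the feasible region. It shows that the costs $n,n-1,\dots,1$ have a unique optimal solution, which is also optimal for $c$. So from now on $c_i=n+1-i$.

A {\it price vector} is a point $p\in\R^F$, extended to $E$ by $p_i=c_i$ for $i\notin F$. Define
\begin{equation}
\label{dual}
\Phi(p)=\hat f(p)+\sum_{i\in F}\max\{(c_i-p_i)d_i,\ (c_i-p_i)u_i\}.
\end{equation}
By Lemma \ref{lem:cell}(i), this is a cellular function of $k$ variables.

A price vector divides $E$ into {\it groups} $G_1,\dots,G_m$ of equal price, listed by decreasing price. Write $G^{(j)}=G_1\cup\cdots\cup G_j$ and $G^{(0)}=\emptyset$. Since the costs are distinct, each group has at most one member $\ell$ with $p_\ell=c_\ell$. Following \cite{ly}, we call it the {\it lead} of the group. All other members lie in $F$.

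\begin{thm}
\label{thm:groups}
{\rm The function (\ref{dual}) has a minimizer in $\{1,\dots,n\}^F$. For any minimizer $p$, the optimal solution of (\ref{lp}) satisfies
\begin{eqnarray}
&&x_i=u_i\ \mbox{ if }p_i<c_i,\qquad x_i=d_i\ \mbox{ if }p_i>c_i;\label{nonlead}\\
&&x(G_j)=f(G^{(j)})-f(G^{(j-1)}),\qquad j=1,\dots,m.\label{lead}
\end{eqnarray}
These equations determine $x$.}
\end{thm}

\pf For feasible $x$ and any $p$,
$$c\cdot x=p\cdot x+\sum_{i\in F}(c_i-p_i)x_i\le\Phi(p).$$
By Theorem \ref{thm:greedy}, equality holds exactly when (\ref{nonlead}) and (\ref{lead}) do.

Impose the bounds on copies $x_i'$ of the variables, and dualize the equations $x_i'=x_i$ with multipliers $c_i-p_i$. The resulting dual function is $\Phi$. By LP duality its minimum is attained and equals the optimal value of (\ref{lp}). Hence every minimizer satisfies the two conditions. The first fixes the non-lead variables, and the second then fixes the leads.

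Finally, take any minimizer, round its prices down, and clip them to $[1,n]$. This map is nondecreasing and fixes every $c_i$. It therefore creates no new level set and no new strict inequality between $p_i$ and $c_i$. So equality still holds, and the new vector is a minimizer.
\epf

\section{The Merging Algorithm}
\label{sec:alg}

Let $\Phi$ be any cellular function on $\R^k$ that has an integer minimizer $p^*$ with $\|p^*\|_\infty\le K$, where $K$ is known. We fix $p^*$ for the analysis. The algorithm can request a subgradient of $\Phi$ at any point, and the components of the answer are data. Let $N$ be the least power of two with $N\ge\max\{K,2k+2,N_0\}$, where $N_0$ is a sufficiently large absolute constant. Put
$$\tau=2^{-40},\qquad \epsilon=2^{-50},\qquad \rho=16\tau,\qquad \delta=N^{-28}.$$

The idea is to enclose $p^*$ in a shrinking ellipsoid. Once the ellipsoid leaves only one integer value for some $p_i-p_j$, we merge the two variables by a substitution. After substitutions, $\Phi$ and $p^*$ are expressed in the set $V$ of remaining variables. A subgradient in these variables is obtained by adding up the components that have been merged. A {\it pair} is a vector $w=e_i-e_j$ with $i\in V$, $j\in V\cup\{0\}$ and $j<i$; here $e_i$ is a unit vector and $e_0=0$.

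The state of the algorithm consists of:
\begin{itemize}
\item a point $z\in\R^V$ and a diagonal matrix $D$, initially $z=0$ and $D=N^{-2}I$;
\item a list, initially empty, of {\it cuts} $s_a(p)=v_a\cdot p+\beta_a$ with {\it weights} $r_a>0$.
\end{itemize}
Write $\|p\|_H^2=p^THp$, and define
$$H=D+\sum_av_av_a^T,\qquad \sigma_a=v_a^TH^{-1}v_a,\qquad t_a=\sigma_a/r_a.$$
The diagonal entries of $D$ will stay in $[N^{-2},1]$. Hence $H\succeq N^{-2}I$, $\sigma_a<1$ and $\sum_a\sigma_a\le k$. The {\it center} $y$ is the minimizer of
\begin{equation}
\label{ls}
\|p-z\|_D^2+\sum_a(s_a(p)-t_a^2)^2.
\end{equation}
Equivalently, for every $p$,
\begin{equation}
\label{center}
D(p-z)+\sum_a(s_a(p)-t_a^2)v_a=H(p-y).
\end{equation}

\bigskip
\noindent{\bf The Merging Algorithm}

\medskip\noindent
If $V=\emptyset$, return the point determined by the substitutions. Otherwise perform the first applicable step below, and repeat.

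\medskip\noindent
{\bf Step 1. ({\it Rescaling})} If the largest $t_a$ exceeds $9$, multiply that cut $s_a$ by $31/32$ and its weight $r_a$ by $32/31$.

\medskip\noindent
{\bf Step 2. ({\it Dropping})} If some $\sigma_a<2\epsilon$, delete that cut.

\medskip\noindent
{\bf Step 3. ({\it Merging})} If some pair $w=e_i-e_j$ has $w^TH^{-1}w<2N^{-5}$:
\begin{itemize}
\item Let $\kappa$ be an integer nearest to $w\cdot y$. Project $z$, in the norm $\|\cdot\|_D$, onto the hyperplane $w\cdot p=\kappa$.
\item Substitute $p_i=p_j+\kappa$ in $\Phi$ and in all cuts. Add $D_{ii}$ to $D_{jj}$ if $j\ne0$, and remove $i$ from $V$.
\end{itemize}

\noindent
{\bf Step 4. ({\it Cutting})}
\begin{itemize}
\item Find a {\it trial point} $q$: one with $\|q-y\|_H\le1$ such that, for every pair $w$, the number $w\cdot q$ is at distance at least $\delta$ from the integers.
\item Obtain a subgradient $g$ at $q$. If $g=0$, return $\lfloor q\rfloor$, extended by the substitutions. Otherwise compute a vector $\bar g$ within $\delta N^{-4}$ of $g/\|g\|_\infty$ in each component.
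\item Put $v=-\lambda\bar g$, with $\lambda>0$ such that $\tau\le v^TH^{-1}v\le2\tau$, and put $h=\rho H^{-1}v$.
\item Replace $z$ by $z+h$ and each $r_a$ by $r_a-v_a\cdot h$. Then append the cut $v\cdot(p-q)$ with weight $\rho$.
\end{itemize}

In \S\ref{sec:complexity} the tests will be made on rounded numbers. For that reason, the proofs use only the following weaker consequences of them.
\begin{itemize}
\item[(T1)] In Step 1, $t_a\ge8$, and $t_b\le t_a+1/100$ for all $b$. In Steps 2--4, all $t_b\le10$.
\item[(T2)] In Step 2, $\sigma_a\le3\epsilon$. In Steps 3 and 4, all $\sigma_b\ge\epsilon$, and hence all $r_b\ge\epsilon/10$.
\item[(T3)] In Step 3, $w^TH^{-1}w\le3N^{-5}$ and $|w\cdot y-\kappa|\le2/3$. In Step 4, $w^TH^{-1}w\ge N^{-5}$ for every pair.
\end{itemize}

A small random perturbation of $y$ would serve as a trial point. The next lemma finds one deterministically.

\begin{lem}
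\label{lem:trial}
{\rm In Step 4 a trial point exists. Given $y$ and $H^{-1}$, it can be found with $O(k^2)$ multiplications or roundings and $O(k^2\log N)$ further operations.}
\end{lem}

\pf For each pair $w$, let $\kappa_w$ be an integer nearest to $w\cdot y$. Define the linear form $\ell_w(p,\alpha)=w\cdot p-\alpha\kappa_w$ on $\R^V\times\R$, and the vectors
$$\xi_0=(y,1),\qquad \xi_j=(N^{-4}H^{-1}e_j,\,0),\quad j\in V.$$
For $w=e_i-e_j$ we have $\ell_w(\xi_i)-\ell_w(\xi_j)=N^{-4}w^TH^{-1}w\ge N^{-9}$, where the second term on the left is omitted if $j=0$. So we can {\it attach} each pair $w$ to one of these vectors, $\xi$ say, and give it {\it mass} $m_w=1$, so that
\begin{equation}
\label{mass}
|\ell_w(\xi)|\ge N^{-10}/m_w^2.
\end{equation}

Place the vectors at the leaves of a binary tree of depth at most $\log_2N$, with $\xi_0$ leftmost, and work upward. At a node whose left and right children hold $\xi'$ and $\xi''$, we form $\xi=\xi'+\theta\xi''$ with $\theta\in[0,1]$. The pairs attached to the two children are then attached to $\xi$, and their masses are raised so that (\ref{mass}) persists.

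To choose $\theta$, write $\alpha=\ell_w(\xi')$ and $\beta=\ell_w(\xi'')$ for each of these pairs. Call $-\alpha/\beta$ its {\it zero}, taken to be infinite if $\beta=0$. Start with $U_0=[0,1)$. Given $U_l$, divide it into 16 equal half-open pieces and discard the two end pieces. Let $U_{l+1}$ be one of the other 14 in which the zeros have the least total mass. Stop one step after reaching an interval that contains no zero, and let $\theta$ be the left endpoint of the last interval.

Let $l=l(w)$ be the first index such that the zero of $w$ is outside $U_l$. Since $\theta\in U_{l+1}$, that zero is at distance at least $16^{-l-1}$ from $\theta$. Treating the cases $|\beta|\ge|\alpha|/2$ and $|\beta|<|\alpha|/2$ separately, we get
$$|\alpha+\theta\beta|\ge\tfrac12\,16^{-l-1}\max\{|\alpha|,|\beta|\}.$$
So multiplying $m_w$ by $4^{l+2}$ restores (\ref{mass}), with a factor 8 to spare.

The pairs with $l(w)=l\ge1$ have their zeros in $U_{l-1}$, so they carry at most a fraction $14^{1-l}$ of the mass at this node. Hence that mass grows by a factor of at most
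$$16\Big(1+\sum_{l\ge1}4^l14^{1-l}\Big)<2^7.$$
There are at most $N^2$ pairs, so the total mass at the root is at most $N^9$.

The root holds a vector $(q,1)$ with $q=y+N^{-4}\sum_j\theta_jH^{-1}e_j$ and $0\le\theta_j\le1$. Since $\|H^{-1}e_j\|_H\le N$, we have $\|q-y\|_H\le N^{-2}$, and thus $|w\cdot(q-y)|\le2/N$. Together with (\ref{mass}), this gives $\delta\le|w\cdot q-\kappa_w|\le3/4$ for every pair. So $q$ is a trial point.

As for the effort, generate the base-16 digits of each zero only when they are needed. A pair then costs $O(l(w)+2)$ operations at a node. Over all nodes, the numbers $l(w)+2$ add up to $\log_4m_w=O(\log N)$. Apart from this, each of the at most $k$ inner nodes needs $O(\log N)$ subdivisions and $O(k)$ multiplications.
\epf

Progress is measured by the potential
$$\Psi=\ln\det H-B-L,\qquad B=\sum_a\frac{\sigma_a^2}{r_a},\qquad L=\frac12\|p^*-z\|_D^2+\sum_ar_as_a(p^*).$$

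\begin{lem}
\label{lem:potential}
{\rm Suppose that $s_a(p^*)\ge0$ and $r_a\ge\epsilon/20$ for every cut. Then Step 1 raises $\Psi$ by at least $\epsilon/30$, and Step 2 lowers it by at most $\tau/14$. Step 4, unless it terminates, raises $\Psi$ by at least $2\tau/3$ and leaves all weights above $\epsilon/15$.}
\end{lem}

\pf Steps 1 and 2 replace $H$ by $H-\theta v_av_a^T$, with $\theta=63/1024$ and $\theta=1$, respectively. Write
$$\sigma=\sigma_a,\qquad \chi=\frac{\theta\sigma}{1-\theta\sigma},\qquad \mu=(1-\sigma)\chi\le\theta\sigma.$$
The term $\ln\det H$ changes by $\ln(1-\theta\sigma)\ge-\chi$, and $L$ does not increase.

Let $P_b=v_a^TH^{-1}v_b$. We have $P_b^2\le\sigma\sigma_b$ by Cauchy--Schwarz, and $\sum_bP_b^2\le\sigma$ because $\sum_bv_bv_b^T\preceq H$. By the Sherman--Morrison formula, each $\sigma_b$ with $b\ne a$ increases by $\Delta_b=\theta P_b^2/(1-\theta\sigma)$. Thus $\Delta_b\le\chi\sigma_b$ and $\sum_{b\ne a}\Delta_b\le\mu$. The terms $b\ne a$ of $B$ therefore increase by
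\begin{equation}
\label{others}
\sum_{b\ne a}\frac{\Delta_b(2\sigma_b+\Delta_b)}{r_b}\le(2+\chi)\,\mu\,\max_bt_b.
\end{equation}

\noindent{\bf Case I: Step 1.} Here $\chi\le\sigma/15$ and $\mu\le\sigma/16$. The new value of $\sigma_a$ is $\sigma-\mu$, so term $a$ of $B$ changes by
$$\frac{31}{32}\frac{(\sigma-\mu)^2}{r_a}-\frac{\sigma^2}{r_a}
=t_a\Big(-2\mu+\frac{\mu^2}{\sigma}-\frac{(\sigma-\mu)^2}{32\sigma}\Big).$$
Add (\ref{others}) and use (T1). The terms $2\mu t_a$ cancel, and $B$ changes by at most
$$t_a\sigma\Big(\frac1{240}+\frac1{256}-\frac{225}{8192}\Big)+\frac{\sigma}{700}\le-\frac{t_a\sigma}{52}+\frac{\sigma}{700}.$$
Hence $\Psi$ rises by at least $\sigma(8/52-1/700-1/15)\ge\sigma/12$. This is at least $\epsilon/30$, since $\sigma\ge8r_a$.

\medskip\noindent{\bf Case II: Step 2.} Here $\mu=\sigma\le3\epsilon$ and $\chi\le2\sigma$, and term $a$ of $B$ disappears. By (\ref{others}), the loss is at most $\chi+10(2+\chi)\sigma\le23\sigma\le69\epsilon<\tau/14$.

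\medskip\noindent{\bf Case III: Step 4.} All symbols refer to the state before the step. Put $\eta_a=v_a\cdot h$. Then
\begin{equation}
\label{hnorm}
\|h\|_D^2+\sum_a\eta_a^2=\rho^2v^TH^{-1}v\le2^9\tau^3=2^{-111}.
\end{equation}
Since $r_a\ge\epsilon/10$, this gives $|\eta_a|\le r_a/4$. The claim about the weights follows.

Expanding $L$, and using (\ref{center}) at $p=p^*$ together with $Hh=\rho v$, we find that $L$ changes by
\begin{eqnarray*}
&&\tfrac12\|h\|_D^2-h\cdot\Big(D(p^*-z)+\sum_as_a(p^*)v_a\Big)+\rho v\cdot(p^*-q)\\
&=&\tfrac12\|h\|_D^2-\sum_at_a^2\eta_a+\rho v\cdot(y-q).
\end{eqnarray*}
Appending a cut increases no old $\sigma_a$, and the new cut has $\sigma\le2\tau$. So $B$ changes by at most
$$\sum_a\Big(\frac{\sigma_a^2}{r_a-\eta_a}-\frac{\sigma_a^2}{r_a}\Big)+\frac{4\tau^2}{\rho}
=\sum_at_a^2\eta_a+\sum_a\frac{t_a^2\eta_a^2}{r_a-\eta_a}+\frac\tau4.$$
The sums $\sum_at_a^2\eta_a$ cancel. Moreover, $t_a^2/(r_a-\eta_a)\le2000/\epsilon$ and $|v\cdot(y-q)|\le\sqrt{2\tau}$. By (\ref{hnorm}), $B+L$ increases by at most
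$$\frac{2000}{\epsilon}\,2^9\tau^3+16\tau\sqrt{2\tau}+\frac\tau4<0.26\,\tau.$$
On the other hand, $\ln\det H$ increases by at least $\ln(1+\tau)>0.99\,\tau$.
\epf

\begin{thm}
\label{thm:correct}
{\rm The merging algorithm returns an integer minimizer of $\Phi$ after $O(k\log N)$ iterations. Throughout, the eigenvalues of $H$ lie in $[N^{-2},N^{64}]$.}
\end{thm}

\pf We allow each iteration an extra loss of $\epsilon/120$ in $\Psi$, which will pay for rounding. We show by induction that $p^*$ satisfies every substitution made, that there are at most $k/\epsilon+1$ cuts, and that every cut satisfies
\begin{equation}
\label{inv}
s_a(p^*)\ge0,\qquad r_a\ge\epsilon/20,\qquad \|v_a\|_1\le N^{31}.
\end{equation}
Suppose these statements have held so far. They imply $H\preceq N^{64}I$.

First consider the effect of a past merge on $\Psi$. Let $J$ be the linear part of the map that expresses the old variables in terms of the new. The merge replaces $v_a$, $D$ and $H$ by $J^Tv_a$, $J^TDJ$ and $J^THJ$. Taking $w\cdot p$ as a coordinate in place of $p_i$ is a change of variables with determinant one. The formulas for a partitioned inverse therefore give
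\begin{eqnarray}
\det(J^THJ)&=&(w^TH^{-1}w)\det H,\nonumber\\
J(J^THJ)^{-1}J^T&=&H^{-1}-\frac{H^{-1}ww^TH^{-1}}{w^TH^{-1}w}.\label{schur}
\end{eqnarray}
So $\ln\det H$ falls by at most $64\ln N$, and no $\sigma_a$ increases. Since $p^*$ lies on the hyperplane, the values $s_a(p^*)$ are unchanged and $\|p^*-z\|_D$ does not increase. With the allowance, a merge thus costs at most $65\ln N$.

Initially $\Psi\ge-3k\ln N$, and at present $\ln\det H\le64k\ln N$. Let $n_j$ be the number of times Step $j$ has been performed. Then $n_2\le n_4$ and $n_3\le k$, so Lemma \ref{lem:potential} yields
\begin{equation}
\label{budget}
B+L+\frac{\epsilon}{40}\,n_1+\frac\tau4\,n_4\le132\,k\ln N.
\end{equation}
All terms on the left are nonnegative.

Now consider the next iteration. Steps 1 and 2 clearly preserve the induction hypothesis. Suppose Step 3 or 4 is taken. The quadratic (\ref{ls}) equals $\|p-y\|_H^2$ plus a nonnegative constant. Also $\sum_as_a(p^*)\le10L/\epsilon$ by (T2). Hence, by (\ref{budget}) and the choice of $N_0$,
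\begin{equation}
\label{ellipsoid}
\|p^*-y\|_H^2\le2L+(10L/\epsilon)^2+10^4(k/\epsilon+1)\le N^4.
\end{equation}

In Step 3, (\ref{ellipsoid}) and (T3) give $|w\cdot(p^*-y)|\le\sqrt{3/N}<1/3$. So the integer $w\cdot p^*$ equals $\kappa$. The substitution adds or deletes components of $v_a$, which does not increase $\|v_a\|_1$.

In Step 4 there are at most $k/\epsilon$ old cuts, by (T2). Since $q$ is a trial point, the segment from $q-\delta e_i$ to $q+\delta e_i$ is a cell for each $i\in V$. By Lemma \ref{lem:cell}(i), $\Phi$ is affine on it, necessarily with slope $g_i$. Therefore
$$\Phi(q)+g\cdot(p^*-q)\le\Phi(p^*)\le\Phi(q)-\delta\|g\|_\infty.$$
By (\ref{ellipsoid}), $\|p^*-q\|_H\le2N^2$, so $\|p^*-q\|_1\le2\sqrt k\,N^3\le N^4/2$. If $g\ne0$, it follows that
\begin{equation}
\label{deep}
-\bar g\cdot(p^*-q)\ge\delta/2.
\end{equation}
Thus the new cut is nonnegative at $p^*$. Applying Cauchy--Schwarz to (\ref{deep}) also gives $\|\bar g\|_{H^{-1}}\ge\delta/(4N^2)$. Hence $\lambda\le4\sqrt{2\tau}\,N^2/\delta\le N^{30}$ and $\|v\|_1\le N^{31}$. The weights are covered by Lemma \ref{lem:potential}. This completes the induction.

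The bound on the number of iterations now follows from (\ref{budget}). If the algorithm stops with $V=\emptyset$, it returns $p^*$. If it stops with $g=0$, then $q$ minimizes the current function, whose minimum is $\Phi(p^*)$. So does $\lfloor q\rfloor$, by Lemma \ref{lem:cell}(ii).
\epf

\subsection{The Complexity of the Merging Algorithm}
\label{sec:complexity}

It remains to show that short integers suffice. The reason is that $H$ stays well conditioned, and rounding errors add up from one iteration to the next without being amplified.

\begin{thm}
\label{thm:effort}
{\rm The merging algorithm has a fully combinatorial implementation that uses $O(k\log N)$ subgradients and $O(k^3\log^2N)$ operations. Only $O(k^2\log^2N)$ of these operations involve data. The others act on integers of $O(\log N)$ bits.}
\end{thm}

\pf Store all auxiliary numbers as integer multiples of $\zeta=N^{-C}$, for a constant $C$ chosen below. Call an error {\it negligible} if it is at most $N^{O(1)}\zeta$, with an exponent that does not depend on $C$. The symbols $H,\sigma_a,t_a,y,\Psi$ denote exact functions of the stored state.

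When a cut is created or rescaled, round $v_a$ toward zero, round $\beta_a$ upward, and add $N^2\zeta$ to $\beta_a$. This does not increase $\|v_a\|_1$. It does not decrease $s_a(p^*)$, because $\|p^*\|_1\le N^2$. Round the weights upward. Then rounding preserves (\ref{inv}).

We argue jointly with the induction in Theorem \ref{thm:correct}. By (\ref{inv}) and (\ref{budget}), the entries of $z$, $v_a$ and $\beta_a$ are at most $N^{O(1)}$ in absolute value. So are the weights, since each grows by less than one per iteration (in Step 1, $r_a\le1/8$). On such states, with $H\succeq N^{-2}I$ and the weights bounded below, the quantities $H^{-1},\sigma_a,t_a,y,\Psi$ are $N^{O(1)}$-Lipschitz in $z$, $v_a$, $\beta_a$ and $r_a$.

Besides the state, we store a symmetric matrix $Q$ that approximates $H^{-1}$; initially $Q=N^2I$. When Step 1, 2 or 4 adds a matrix $\theta vv^T$ to $H$, we replace $Q$ by
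$$Q-\frac{\theta\,Qvv^TQ}{1+\theta\,v^TQv}.$$
In Step 3 we replace $Q$ by $Q-Qww^TQ/(w^TQw)$ and delete row and column $i$, in accordance with (\ref{schur}). While $Q^{-1}-H$ is negligible, the first denominator is at least $1/2$ and the second is at least $N^{-64}/2$.

In exact arithmetic, the first update leaves the error matrix $X=Q^{-1}-H$ unchanged, and the second turns it into $J^TXJ$. Neither increases the sum of the absolute values of its entries. Rounding adds a negligible amount to this sum, since inversion is $N^{O(1)}$-Lipschitz near the matrices in question. There are $O(k\log N)$ iterations, so $X$ and $Q-H^{-1}$ remain negligible throughout.

We also store approximations of the numbers $v_a^TQv_a$. The one for a new or rescaled cut is computed afresh. Each of the others changes by an amount that we compute from $v_a\cdot Qv$ or $v_a\cdot Qw$, without using its stored value. So these errors too merely add up. The center is computed afresh from (\ref{center}), with $Q$ in place of $H^{-1}$. For $\lambda$ we take a rounded value of $(3\tau/(2\bar g^TQ\bar g))^{1/2}$; the denominator here is at least $N^{-O(1)}$ by (\ref{deep}).

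Consequently every quantity that the algorithm uses is known with negligible error. Each new state differs negligibly from the result of an exact step applied to the previous stored state, with the same choices of $a,w,\kappa,q,\bar g,\lambda$. Now fix $C$ large enough. Then (T1)--(T3) hold, $\tau\le v^TH^{-1}v\le2\tau$ holds in Step 4, and rounding costs less than $\epsilon/120$ in $\Psi$ per iteration.

The construction in Lemma \ref{lem:trial} is applied to the stored vectors. At the leaves, (\ref{mass}) has a factor $N/2$ to spare. At the inner nodes, the spare factor 8 absorbs the rounding, because the right side of (\ref{mass}) is at least $N^{-28}$. The upper bounds on $\|q-y\|_H$ and $|w\cdot q-\kappa_w|$ change negligibly. So $q$ is still a trial point, and Theorem \ref{thm:correct} applies to the rounded computation.

There are $O(k)$ cuts. An iteration therefore consists of $O(k^2)$ arithmetic steps on integers of $O(\log N)$ bits, at most one use of Lemma \ref{lem:trial}, and at most one subgradient. By \S\ref{sec:arith}, this takes $O(k^2\log N)$ operations. Data are touched only in forming $g$, $\|g\|_\infty$ and $\bar g$, which takes $O(k\log N)$ operations. Multiplying by the number of iterations gives the stated bounds.
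\epf

\subsection{Application to the Queueing Scheduling Problem}

\begin{thm}
\label{thm:main}
{\rm A deterministic, fully combinatorial algorithm either shows that (\ref{lp}) is infeasible, or finds an optimal solution together with groups satisfying (\ref{lead}). It uses $O(n+k^2\log n)$ evaluations of $f$ and $O(n\log n+k^3\log^2n)$ operations. The same bounds hold for the problem over a polymatroid $\calp(f)$.}
\end{thm}

\pf The two set functions in Lemma \ref{lem:feas} are submodular on the subsets of $F$. So feasibility is decided within the stated bounds by Theorem \ref{thm:sfm} below, whose proof does not use the present theorem.

If the problem is feasible, sort the costs and apply Theorem \ref{thm:effort} to the function (\ref{dual}), with $K=n$. Let $\pi$ sort the prices $p$ in decreasing order. A subgradient at $p$ has the components $x_i^\pi-u_i$ if $p_i<c_i$, and $x_i^\pi-d_i$ otherwise, for $i\in F$. These require $2k$ evaluations. Each set evaluated consists of an initial segment of the fixed list $E-F$ and an initial segment of $F$ in price order. The segments are located in $O(k\log n)$ operations.

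Finally, Theorem \ref{thm:groups} gives the solution with $O(n)$ further evaluations and $O(n\log n)$ operations.
\epf

Suppose now that a queueing system satisfies the conservation laws of \cite{sy}. Its performance region is then a base polytope $\calb(f)$, and $x^\pi$ is the performance of the priority rule $\pi$. By (\ref{lead}), the optimal $x$ lies on the face where $G^{(1)},\dots,G^{(m)}$ are tight. The vertices of this face are the rules that serve the groups in the order $G_1,\dots,G_m$. Its dimension is at most $n-m\le k$, because the classes outside $F$ lie in distinct groups.

By Carath\'eodory's theorem, some optimal policy therefore randomizes among at most $k+1$ such rules. This is the structure described in \cite{ly}, now with lower and upper limits present together. The algorithm delivers the groups and the target performance of every class. It does not compute the mixing probabilities, which in general require division.

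\section{Submodular Function Minimization}
\label{sec:sfm}

Let $\psi:2^E\to\R$ be submodular. After subtracting a constant, we may assume $\psi(\emptyset)=0$. Put
$$M=2\max_{i\in E}\max\{|\psi(\{i\})|,\ |\psi(E)-\psi(E-\{i\})|\}.$$
By submodularity, every marginal value $\psi(A\cup\{i\})-\psi(A)$ is at most $M/2$ in absolute value. If $M=0$, then $\psi$ is constant. Otherwise, consider the cellular function
\begin{equation}
\label{penalty}
\Phi(p)=\hat\psi(p)+M\sum_{i\in E}\max\{-p_i,\ 0,\ p_i-1\}.
\end{equation}

\begin{thm}
\label{thm:sfm}
{\rm A deterministic, fully combinatorial algorithm finds a minimizer of $\psi$ with $O(n^2\log n)$ evaluations and $O(n^3\log^2n)$ operations.}
\end{thm}

\pf The function $\hat\psi$ is $(M/2)$-Lipschitz in the $\ell_1$ norm. So clipping a point outside $[0,1]^E$ to this cube strictly lowers (\ref{penalty}). Hence $\Phi$ has minimizers, and all of them lie in the cube. By Lemma \ref{lem:cell}(ii), one of them is integral. At the indicator vector of a set $A$, the value of $\Phi$ is $\psi(A)$. Thus every integer minimizer of $\Phi$ is the indicator of a minimizer of $\psi$.

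Apply Theorem \ref{thm:effort} with $k=n$ and $K=1$. A subgradient of (\ref{penalty}) is a greedy vector $x^\pi$ with $-M$, $0$ or $M$ added to each component. It costs $n$ evaluations and $O(n\log n)$ operations.
\epf

\begin{rem}
{\rm Theorem \ref{thm:sfm} holds for functions with values in any totally ordered abelian group, for instance for lexicographic objectives. Indeed, the algorithm only tests the signs of integer combinations of function values. A run that erred, or exceeded the bound, would be described by finitely many such sign conditions, together with the submodular inequalities. Fourier--Motzkin elimination shows that a system of this kind has a real solution if it has a solution in the group. A real solution would contradict the theorem.

If the values are integers of $b$ bits, all data have $b+O(\log n)$ bits. By Theorem \ref{thm:effort}, the work outside the oracle is then $(n^2b+n^3)\log^{O(1)}n$ bit operations.
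\hfill$\Box$}
\end{rem}

\begin{rem}
{\rm The algorithms of \cite{iff,iwata1,io,lsw,dvz,en,kamiyama} become strongly polynomial by collecting implications of the form ``every minimizer that contains $i$ also contains $j$.'' The algorithms of \cite{jiang,jlsz} instead search a lattice for a thin direction. The merging algorithm only inspects the directions $e_i-e_j$. Inequality (\ref{deep}) explains why this is enough: as long as none of them is thin, a trial point exists, and the ellipsoid cannot be very thin along the subgradient found there. The same inequality makes the truncated subgradient a valid cut, and this is what frees the algorithm from real arithmetic.
\hfill$\Box$}
\end{rem}

\end{document}
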